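# THE SHARP ORDER OF STABILITY OF DATA-CONSISTENT INVERSION FOR GENERIC QUANTITY OF INTEREST MAPS

Claude

*Autonomous unpublished manuscript*

Data-consistent inversion is stable in integral probability metrics (IPMs) when averaging over level sets of the quantity of interest (QoI) map sends test functions on parameters to test functions on data. Critical points limit the smoothness of these averages, and perturbing the map does not generally remove them. We determine how weak the IPM on the data space can be for a generic smooth map from $\mathbb R^n$ to $\mathbb R^d$. For all sufficiently large $d$ and all $n\ge d$, stability holds for Hölder IPMs of order below

$$s_*=\frac{n-d-1}{2}-\max\Big\{\frac{k-1}{2},\frac j6\Big\}$$

and fails on an open set of maps above this order. Here $k$ and $j$ are the largest integers with $k(n-d+k)\le n$ and $j(j+1)/2\le d-1$. The same number is the sharp generic smoothness of the predicted density. We also prove, for every $d$, that about $\sqrt{2d}$ excess parameters give generic Lipschitz stability in the Kantorovich metric.

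**KEY WORDS:** *uncertainty quantification, data-consistent inversion, push-forward measure, integral probability metrics, generic maps, oscillatory integrals*

## 1. INTRODUCTION

Many problems in uncertainty quantification seek a distribution of model inputs that reproduces an observed distribution of outputs. Data-consistent inversion (DCI) constructs one by reweighting an initial density [6]. The observed distribution is usually estimated from samples, and its error decays faster in weaker metrics. It is therefore useful to know the weakest metric on the data that still controls the solution.

Butler, Spence, Wildey, and Yen [7, Theorem 12] prove stability for a pair of IPMs under the hypothesis that the conditional expectation $\mathbb E_{\Lambda|q}$ is bounded between the two classes of test functions. They verify this hypothesis when the data metric is total variation. We ask for which weaker data metrics stability holds for a typical QoI map. The answer depends only on the numbers of parameters and QoI, and additional parameters improve it.

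Li, Oprea, Wang, and Yang [14] prove Wasserstein stability of stochastic inverse problems for invertible maps with Hölder inverse and for solution sets of linear maps. Dolera and Mainini [10] give conditions for probability kernels, including Bayesian posteriors, to be Wasserstein–Lipschitz. For individual algebraic or analytic maps, continuity and integrability of push-forward densities are related to singularities in [1,12,16], and dimension-free fractional regularity is proved for polynomial maps in [13]. These works do not determine generic smoothness as a function of the dimensions. Rank conditions on Hessians, in the spirit of Birch [4], give a lower bound that misses the answer by a quantity of order $\sqrt d$ (Remark 2).

The question is also connected to oscillatory integrals. Sharp uniform bounds for generic phases with few parameters were obtained from normal forms by Duistermaat [11] and Colin de Verdière [9]. Arnold conjectured that the largest singularity index in generic $l$-parameter families is asymptotic to $\sqrt{2l}/6$, with nondegenerate cubic forms as the extremal case; see [2] and [3, Chapter 6]. Our method gives the exact value for large $l$, with bounds uniform in the parameters.

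First, we bound an oscillatory integral using only the third-order Taylor polynomial of its phase. The covering argument behind this bound follows the idea of quantitative stratification due to Cheeger and Naber [8]. Next, we treat points of nearly maximal corank by rescaling and induction, as in [9,11]. Finally, a dimension count of Thom–Boardman type [5] shows that these two tools cover every point of a generic map.

Section 2 fixes the setting, and Section 3 states the main result. Section 4 gives the local estimates, and Section 5 treats the Kantorovich metric. Section 6 constructs the examples that prove sharpness, and Section 7 concludes. The remaining proofs are in the appendices.

## 2. DATA-CONSISTENT INVERSION

### 2.1 Density-based solutions

Let $n\ge d$ and put $m=n-d$. Fix a smooth probability density $\pi_{\rm init}$ on $\mathbb R^n$ supported in a closed ball $\Lambda$, and let $Q\in C^\infty(\mathbb R^n,\mathbb R^d)$. Write $Tf$ for the density of the push-forward of $f\pi_{\rm init}$ under $Q$, when it exists. The predicted and updated densities are

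$$\pi_{\rm pred}=T1,\qquad \pi_{\rm up}(\lambda)=\pi_{\rm init}(\lambda)\frac{\pi_{\rm obs}(Q(\lambda))}{\pi_{\rm pred}(Q(\lambda))}.$$

With $\mathbb E_{\Lambda|q}f=Tf(q)/\pi_{\rm pred}(q)$, we have

$$\int f\,d\mathbb P_{\rm up}=\int (\mathbb E_{\Lambda|q}f)\,\pi_{\rm obs}(q)\,dq.\tag{1}$$

**Assumption 1 (at level $\delta>0$).** The observed density is bounded by a constant multiple of $\pi_{\rm pred}$ and vanishes a.e. on $\{\pi_{\rm pred}<\delta\}$.

The first requirement is the usual predictability assumption. The second removes the same low-density set that is removed in the $L^p$ rate estimates of [7].

### 2.2 Orders of stability and generic maps

For $s>0$, let $C^s$ consist of functions with bounded derivatives up to order $\lceil s\rceil-1$ whose top derivatives are Hölder with exponent $s-\lceil s\rceil+1$. Let $d_s$ be the IPM defined by the unit ball of $C^s$. Thus $d_1$ is the Dudley metric, which is equivalent to the Kantorovich metric $W_1$ on bounded sets. The metric $d_s$ weakens as $s$ grows.

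**Definition 2.1.** The map $Q$ is *stable of order $s$* if $\pi_{\rm pred}$ exists and there is an $R$ such that, for every $\delta>0$,

$$d_R(\mathbb P^1_{\rm up},\mathbb P^2_{\rm up})\le C_\delta\,d_s(\mathbb P^1_{\rm obs},\mathbb P^2_{\rm obs})\tag{2}$$

for all pairs of observed densities satisfying Assumption 1 at level $\delta$.

As in [7], the two spaces may carry different test classes.

**Definition 2.2.** A property is *generic* if it holds on an open subset of $C^\infty(\mathbb R^n,\mathbb R^d)$ that contains $Q+P$ for every $Q$ and almost every polynomial map $P$ of degree at most three.

We use the following form of transversality. If a semialgebraic set $\mathcal E$ of jets $(DQ,D^2Q,D^3Q)$ has codimension greater than $n$, then the jets of a generic map avoid it on $\Lambda$. Indeed, $\overline{\mathcal E}$ has the same dimension, and avoiding it is an open condition. The bad polynomials $P$, modulo constants, form a smooth image of $\Lambda\times\overline{\mathcal E}$, which is null.

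The *corank* of $Q$ at a point is $\dim\ker DQ^T$. Corank $\kappa$ has codimension $\kappa(m+\kappa)$.

## 3. STABILITY USING HÖLDER IPMs

Define

$$k=\max\{\kappa\in\mathbb N:\kappa(m+\kappa)\le n\},\qquad j=\max\{h\in\mathbb N_0:h(h+1)/2\le d-1\},$$

$$M=\max\{3(k-1),\,j\},\qquad s_*=\frac{m-1}{2}-\frac M6.$$

**Theorem 1 (Critical Order).** *There is an absolute constant $d_0$ such that the following hold whenever $n\ge d\ge d_0$.*

1. *A generic $Q$ is stable of order $s$ and has $\pi_{\rm pred}\in C^s(\mathbb R^d)$ for every $0<s<s_*$.*
2. *On a nonempty open set of maps, both properties fail for every $s>\max\{s_*,0\}$.*

*Proof.* See APPENDIX C for part 1 and Section 6 for part 2. □

There are two regimes, which meet asymptotically at $d/m^2=18/49$. With fewer excess parameters, the obstruction is a simultaneous loss of sensitivity in $k$ QoI, and $s_*=(m-k)/2$. With more, it is a single combination of QoI that behaves cubically in $j$ directions.

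For large $d$, we have $s_*>1$ exactly when $n<2(m-1)(m-2)$. The number of excess parameters needed to use the Kantorovich metric on the data is therefore $\sqrt{d/2}+O(1)$.

**Remark 2.** We have not computed $d_0$, and the proof would give a very large value. For every $d$, a generic map is stable of each positive order below $(m-k-j)/2$ (APPENDIX C.3). For every $d$, stability also fails on an open set at each positive order above $(m-k)/2$ (Section 6.2).

The maximum mean discrepancy with Gaussian kernel is dominated by a multiple of every $d_s$. It can therefore replace the left side of (2). On that open set it cannot replace the right side, in any dimension.

## 4. LOCAL ESTIMATES AT CRITICAL POINTS

### 4.1 Uniform decay from third derivatives

**Definition 4.1.** Let $z_0$ be a critical point of a smooth real function $G$. A *null flag* is a pair of subspaces $Y\subset K\subset\ker D^2G(z_0)$ with $D^3G(z_0)(Y,K,K)=0$. Let $\Theta(G)$ be the maximum of $\dim K+2\dim Y$ over all null flags.

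**Theorem 3 (Uniform Decay).** *Let $G$ be a smooth function of $P$ variables with a critical point $z_0$, and let $\alpha<P/2-\Theta(G)/6$. There are $R$ and $C$ such that*

$$\Big|\int e^{i\tau\widetilde G(z)}b(z)\,dz\Big|\le C\tau^{-\alpha}\|b\|_{C^R},\qquad\tau\ge1,$$

*for all smooth $\widetilde G$ sufficiently $C^R$-close to $G$ near $z_0$ and all smooth $b$ supported sufficiently near $z_0$.*

*Proof.* See APPENDIX A. □

The next statement is Arnold's conjecture for large $l=d-1$, in uniform form.

**Corollary 4 (Generic Phases).** *Let $d\ge d_0$ and $N\ge j$, and fix a compact subset of $\mathbb R^{d-1}\times\mathbb R^N$. For a generic real function $F(u,x)$, every smooth $b$ supported in that set, and every $\varepsilon>0$,*

$$\sup_u\Big|\int e^{i\tau F(u,x)}b(u,x)\,dx\Big|\le C\tau^{-N/2+j/6+\varepsilon},\qquad \tau\ge1.$$

*The number $j/6$ cannot be lowered.*

*Proof.* See APPENDIX C.5. □

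### 4.2 Regular germs

For $F:\mathbb R^{m+\ell}\to\mathbb R^\ell$ and smooth $b(x,\xi)$ supported in $\{1/2\le|\xi|\le2\}$, put

$$I_\tau(F,b)=\tau^\ell\iint e^{i\tau\xi\cdot F(x)}b(x,\xi)\,dx\,d\xi .$$

**Definition 4.2.** The map $F$ is *$s$-regular at $x_0$* if there are $R$ and $C$ such that

$$|I_\tau(\widetilde F-v,b)|\le C\tau^{-s}\|b\|_{C^R}$$

for all $\tau\ge1$, all $v\in\mathbb R^\ell$, all smooth $\widetilde F$ sufficiently $C^R$-close to $F$ near $x_0$, and all $b$ with $x$-support sufficiently near $x_0$.

The choice of annulus is immaterial, by scaling and a finite partition of unity. The property is invariant under diffeomorphisms of the source and affine isomorphisms of the target.

For a unit vector $\xi\in\ker DF(x_0)^T$, the function

$$G_\xi(x,\eta)=(\xi+\eta)\cdot\big(F(x_0+x)-F(x_0)\big),\qquad\eta\in\xi^\perp,$$

has a critical point at the origin.

**Lemma 5 (Local Criteria).** *Let $s>0$. Each of the following implies that $F$ is $s$-regular at the origin.*

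1. *For every unit $\xi\in\ker DF(0)^T$, we have $s<(m-1)/2-\Theta(G_\xi)/6$.*
2. *We have $F(u,x)=(u,F_1(u,x))$, and $F_1(0,\cdot)$ is $s$-regular at the origin.*
3. *We have $F(x)=\frac12B(x,x)+O(|x|^3)$ and $s<(m-\ell)/2$, the map $x\mapsto B(x,\cdot)$ is injective, and $Lx+\frac12B(x,x)$ is $s$-regular at the origin for every linear $L\ne0$.*

*Proof.* See APPENDIX B. □

## 5. STABILITY USING THE KANTOROVICH METRIC

The next result holds for every $d$ and uses the same metric on both spaces.

**Theorem 6 (Kantorovich Stability).** *Suppose $m\ge4$ and $2d\le(m-2)(m-3)$. For a generic $Q$ and every $\delta>0$,*

$$W_1(\mathbb P^1_{\rm up},\mathbb P^2_{\rm up})\le C_\delta\,W_1(\mathbb P^1_{\rm obs},\mathbb P^2_{\rm obs})$$

*for all pairs of observed densities satisfying Assumption 1 at level $\delta$.*

*Proof.* See APPENDIX D. □

For a scalar QoI, five parameters suffice. By Remark 2, the required excess $m\sim\sqrt{2d}$ is asymptotically within a factor of two of the best possible.

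## 6. EXAMPLES

The two examples below prove part 2 of Theorem 1.

### 6.1 DCI setup

Each example starts from a local model $Q_0(u,x)=(u,F_0(u,x))$ for which the origin is the only critical point in $Q_0^{-1}(0)$. Place the origin at a point where $\pi_{\rm init}>0$. Let $0\le f\le1$ be a cutoff with small support that equals one near the origin.

By Sard's theorem, we can extend the model to $\mathbb R^n$ so that all its other zeros are regular, and one of them lies in $\{\pi_{\rm init}>0\}\setminus\operatorname{supp}f$. For every $Q$ near this extension, $\rho_0=T(1-f)$ is smooth and bounded below on a fixed ball $O$ about $0$.

On the support of $f$, we can again write $Q=(u,F(u,x))$, with $F$ close to $F_0$. Let $b(u,x)$ be the density of $f\pi_{\rm init}$ in these coordinates, and let $\nu_u$ be the push-forward of $b(u,x)\,dx$ under $F(u,\cdot)$. These measures depend weakly continuously on $u$. We may assume that $\pi_{\rm pred}$ exists. Then $\rho_1=Tf$ exists, and $\nu_u$ has density $\rho_1(u,\cdot)$ for a.e. $u$. Put

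$$g=\mathbb E_{\Lambda|q}f=\frac{\rho_1}{\rho_0+\rho_1}.$$

Suppose $Q$ is stable of order $s$. Every bounded density supported in $O$ satisfies Assumption 1 at one fixed level. By (1) and (2),

$$\Big|\int g\phi\Big|\le C\sup_{\|\psi\|_{C^s}\le1}\Big|\int\psi\phi\Big|$$

for all bounded $\phi$ of mean zero supported in $O$. Take $\phi$ to be dilates and translates of bumps with sufficiently many vanishing moments. The characterization of Hölder spaces by local means [17] gives $g\in C^{s'}_{\rm loc}(O)$ for all $0<s'<s$. The same conclusion holds if $\pi_{\rm pred}\in C^s$, since $g=1-\rho_0/\pi_{\rm pred}$.

Fix $(u_*,v_*)\in O$ and use $\rho_1=g\rho_0/(1-g)$. According to whether $g(u_*,v_*)<1$ or $g(u_*,v_*)=1$, weak continuity gives one of two alternatives:

- **(I)** $\nu_{u_*}$ has a $C^{s'}$ density near $v_*$ for every $0<s'<s$.
- **(II)** For every $H$, the measure $\nu_{u_*}$ dominates $H$ times Lebesgue measure on some neighborhood of $v_*$.

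### 6.2 A point of large corank

Let $N=m+k$, $x\in\mathbb R^N$, and $u\in\mathbb R^{d-k}$. Since $kN\le n$, the vector $u$ contains disjoint blocks $u^{(2)},\dots,u^{(k)}\in\mathbb R^N$. Take

$$F_0(u,x)=\big(|x|^2,\ u^{(2)}\cdot x,\ \dots,\ u^{(k)}\cdot x\big).$$

The map $(u,x)\mapsto D_xF_0$ is a linear surjection onto the $k\times N$ matrices. Every nearby $F$ therefore has a point $(u_*,x_*)$ near the origin with $D_xF=0$. Put $v_*=F(u_*,x_*)$.

The first component of $F(u_*,\cdot)$ is convex with minimum at $x_*$. Hence $\nu_{u_*}$ vanishes on an open half-space whose boundary contains $v_*$, which excludes (II).

Under (I), the density is then $O(|v-v_*|^{s'})$, so the ball of radius $\epsilon$ about $v_*$ has mass $O(\epsilon^{k+s'})$. Its preimage contains a ball of radius $c\sqrt\epsilon$, so its mass is at least $c'\epsilon^{N/2}$. Therefore $s\le N/2-k=(m-k)/2$.

### 6.3 A cubic point

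It remains to treat $j>3(k-1)$. Maximality of $k$ gives $d\le k(m+k+2)$. Together with $j(j+1)/2<d$, this yields $m\ge7j/6-O(1)$. Thus $N=m+1\ge j$ for large $d$. For $x=(x',y)\in\mathbb R^{N-j}\times\mathbb R^j$, take

$$F_0(u,x)=|x'|^2+\sum_l y_l^3+\sum_lu_ly_l+\sum_{l<l'}u_{ll'}y_ly_{l'}.$$

This uses $j(j+1)/2\le d-1$ coordinates of $u$.

By the Morse lemma with parameters, a nearby $F$ has the form $|x'|^2+h(u,y)$ in nearby coordinates, with $h$ close to the model. The map $(u,y)\mapsto(D_yh,D_y^2h)$ is a submersion near the origin and vanishes at a nearby point $(u_*,y_*)$. Translate $y_*$ to zero. Then

$$h(u_*,y)=v_*+\Phi(y)+O(|y|^4),\qquad |D_yh(u_*,y)|\ge c|y|^2,$$

where the cubic form $\Phi$ is close to $\sum y_l^3$.

Put $\alpha=N/2-j/6$. Rescaling $x'$ by $\tau^{-1/2}$ and $y$ by $\tau^{-1/3}$ gives

$$\tau^\alpha\int e^{i\tau(v-v_*)}\,d\nu_{u_*}(v)\longrightarrow b(u_*,0)\int e^{i|x'|^2}dx'\int e^{i\Phi(y)}dy\tag{3}$$

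as $\tau\to+\infty$, with oscillatory integrals on the right. To justify the limit, note that the rescaled phases have gradient at least $c(|x'|+|y|^2)$, second derivatives $O(1+|y|)$, and bounded higher derivatives. Integration by parts thus controls the tails uniformly. It also shows that the last integral is continuous in $\Phi$. Since $\int e^{it^3}dt\ne0$, the limit is nonzero.

As $\alpha>1$, the measure $\nu_{u_*}$ has an integrable Fourier transform, which excludes (II). Choose a nonzero bump $\chi\ge0$ supported in $(1,2)$. By (3),

$$\tau\iint\chi(t)e^{i\tau t(v-v_*)}\,dt\,d\nu_{u_*}(v)$$

is asymptotic to a nonzero multiple of $\tau^{1-\alpha}$. Under (I) it is $O(\tau^{-s'})$, because the Fourier transform of $\chi$ is a Schwartz function with vanishing moments. Hence $s\le\alpha-1=(m-1)/2-j/6$.

## 7. CONCLUSIONS

For large $d$, the generic order of stability of DCI and the generic smoothness of the predicted density have the same explicit threshold. Two types of critical point determine it. We have not settled the endpoint $s=s_*$, the exact threshold for all $d<d_0$, or the least order $R$ in (2). Theorem 6 gives $R=s=1$ in an explicit range of dimensions.

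## APPENDIX A. PROOF OF THE UNIFORM DECAY ESTIMATE

### APPENDIX A.1 A covering lemma

Let $\Psi:\mathbb R^{P+m'}\to\mathbb R^P$ be smooth near $z_0$, with $m'\ge0$, $A=D\Psi(z_0)$, and $B=D^2\Psi(z_0)$. Given subspaces

$$\Xi\subset\ker A^T,\quad Z\subset\ker A,\qquad\dim\Xi=\kappa,\quad\dim Z=m'+\kappa,\tag{A.1}$$

we call the projection of $B|_{Z\times Z}$ onto $\Xi$ a *reduced Hessian of size $\kappa$*. Let $a(\kappa)$ be the largest dimension of a subspace $Y\subset Z$ with $\Xi\cdot B(Y,Z)=0$, over all choices in (A.1). If there are none, put $a(\kappa)=0$.

We list singular values in increasing order. We write $\mathcal N(S,\rho)$ for the number of balls of radius $\rho$ needed to cover $S$.

**Lemma 7.** *For every $\varepsilon>0$ there are a ball $U$ about $z_0$ and a constant $C$ with the following property. Let $\widetilde\Psi$ be smooth with $\|\widetilde\Psi-\Psi\|_{C^3(U)}\le1/C$, let $0<\rho\le1$, and let $t_1\le\dots\le t_P$. Suppose every point $z$ of $S\subset U$ satisfies*

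1. *$\widetilde\Psi(z)=D\widetilde\Psi(z)w+w'$ for some $|w|\le\rho$ and $|w'|\le\rho^2$;*
2. *$t_l\le\max\{\rho,\sigma_l(D\widetilde\Psi(z))\}<2t_l$ for every $l$.*

*Then, with $\kappa(r)=\#\{l:t_l<r\}$,*

$$\mathcal N(S,\rho)\le C\rho^{-\varepsilon}\exp\int_\rho^1a(\kappa(r))\frac{dr}r.$$

*Proof.* Fix $0<\theta<1/2$. We claim that the following holds for large $\Gamma$. Suppose the radius of $U$ and $\|\widetilde\Psi-\Psi\|_{C^3(U)}$ are at most $1/\Gamma$. Suppose also that $\Gamma\rho\le r\le1/\Gamma$ and that no $t_l$ lies in $[r/\Gamma,\Gamma r]$. Then, for each $z\in S$, the points of $S$ within distance $r$ of $z$ lie within $\theta r$ of an affine subspace of dimension $a(\kappa(r))$.

Otherwise, take a sequence of counterexamples with $\Gamma\to\infty$ and $\kappa=\kappa(r)$ constant. In each there are $a(\kappa)+1$ vectors $y$ with $|y|\le1$ and $z+ry\in S$, each at distance more than $\theta$ from the span of the preceding ones.

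Put $A_1=D\widetilde\Psi(z)$. Its first $\kappa$ singular values are $o(r)$, and the others divided by $r$ tend to infinity. Let $\Xi_1$ be spanned by the first $\kappa$ left singular vectors. Let $Z_1$ be the orthogonal complement of the last $P-\kappa$ right singular vectors. Along a subsequence, the vectors $y$ converge to independent vectors, and $\Xi_1,Z_1$ converge to subspaces $\Xi,Z$ satisfying (A.1).

Fix one of the vectors $y$ and put

$$A_2=D\widetilde\Psi(z+ry)=A_1+rB(y,\cdot)+o(r).$$

Condition 1 at both points and Taylor's formula give $A_1(y+o(1))=O(r)$. Hence the limit of $y$ lies in $Z$.

Let $\Xi_2$ be spanned by the first $\kappa$ left singular vectors of $A_2$. A unit $\xi\in\Xi_2$ satisfies $\xi^TA_2=o(r)$, so $\xi^TA_1=O(r)$. Thus $\Xi_2$ also converges to $\Xi$. For unit $\zeta\in Z_1$,

$$r\,\xi\cdot B(y,\zeta)=\xi^TA_2\zeta-\xi^TA_1\zeta+o(r)=o(r).$$

In the limit, $\Xi\cdot B(y,Z)=0$. This contradicts the definition of $a(\kappa)$ and proves the claim.

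Now cover $S$ successively by balls centered in $S$ of radii $1,\theta,\theta^2,\dots$. At a scale to which the claim applies, each ball is replaced by at most $C_1\theta^{-a(\kappa(r))}$ balls, where $C_1$ depends only on the dimension. The number of other scales in $[\rho,1]$ is bounded in terms of $\theta,\Gamma,P$, so together they cost a constant factor. Choosing $\theta$ with $C_1\le\theta^{-\varepsilon}$ completes the proof. □

### APPENDIX A.2 Proof of Theorem 3

Put $\rho_1=\tau^{-1/3}$ and use a smooth partition of unity on a grid of spacing $\rho_1$. At a grid point $z$, let $h_l$ be the eigenvalues of $D^2\widetilde G(z)$. Let $g_l$ be the components of $\nabla\widetilde G(z)$ in an orthonormal eigenbasis. After substituting $z+\rho_1w$, the phase is a constant plus

$$\sum_l\big(p_lw_l+\tfrac12\lambda_lw_l^2\big),\qquad p_l=g_l/\rho_1^2,\quad\lambda_l=h_l/\rho_1,$$

plus a remainder with bounded derivatives. Absorb the remainder into the amplitude.

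For a fixed cutoff $\chi$ and any $R_1$, van der Corput's lemma and integration by parts give

$$\Big|\int e^{i(pt+\lambda t^2/2)}\chi(t)\,dt\Big|\le C(1+|\lambda|)^{-1/2}\Big(1+\frac{|p|}{1+|\lambda|}\Big)^{-R_1}.$$

Expand the amplitude by Fourier inversion and apply this bound in each variable. For $R$ large and $\|b\|_{C^R}\le1$, the contribution of $z$ is at most

$$C\tau^{-P/2}\prod_l(\rho_1+|h_l|)^{-1/2}\Big(1+\frac{|g_l|}{\rho_1(\rho_1+|h_l|)}\Big)^{-R_1}.\tag{A.2}$$

Fix a small $\varepsilon>0$. If $R_1$ is large, the grid points with $|g_l|>\tau^\varepsilon\rho_1(\rho_1+|h_l|)$ for some $l$ contribute $O(\tau^{-P/2})$ in total. The others satisfy condition 1 of Lemma 7 with $\widetilde\Psi=\nabla\widetilde G$ and $\rho=\sqrt P\,\tau^\varepsilon\rho_1$. Split them into $O((\log\tau)^P)$ sets $S$ satisfying condition 2 with dyadic $t_l$.

The matrices $D\widetilde\Psi$ are now symmetric, so $\Xi_1=Z_1$ in the proof of Lemma 7. The lemma therefore holds with $a(\kappa)$ defined using only pairs $\Xi=Z$. These give null flags, so $\kappa+2a(\kappa)\le\Theta(G)$ for $\kappa\le\dim\ker D^2G(z_0)$. After shrinking the neighborhoods, $\kappa(r)$ lies in this range for all $r$ below a fixed constant.

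Each $S$ contains at most $C\tau^{P\varepsilon}\mathcal N(S,\rho)$ grid points. At each of them,

$$\prod_l(\rho_1+|h_l|)^{-1/2}\le C\tau^{P\varepsilon}\exp\int_\rho^1\frac{\kappa(r)}2\frac{dr}r .$$

By (A.2), the total contribution of $S$ is at most

$$C\tau^{-P/2+(2P+1)\varepsilon}\rho^{-\Theta(G)/2}\le C\tau^{-P/2+\Theta(G)/6+(2P+1)\varepsilon}.$$

Summing over the sets $S$ and taking $\varepsilon$ small proves the theorem. □

## APPENDIX B. PROOF OF LEMMA 5: LOCAL CRITERIA

**Part 1.** If $v$ stays away from $F(0)$, integration by parts in $\xi$ gives arbitrary decay. Otherwise, partition the annulus into small cones about unit vectors $\xi_0$. If $\xi_0^TDF(0)\ne0$, integrate by parts in $x$.

In each remaining cone, write $\xi=t(\xi_0+\eta)$ with $\eta\perp\xi_0$. For fixed $t$, the phase is $t\tau$ times a small perturbation of $G_{\xi_0}$, in $P=m+2\ell-1$ variables. Theorem 3 gives the result, since $P/2-\ell=(m-1)/2$.

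**Part 2.** A diffeomorphism close to the identity puts any nearby map in the form $(u,\widetilde F_1(u,x))$. Write the target value as $(u_1,v)$ and the frequency as $(\zeta,\xi)$. Integration by parts in $\zeta$ handles values $u_1$ away from zero. Integration by parts in $u$ handles the region where $|\xi|$ is small.

In the remaining part, substitute $u=u_1+w/\tau$. The integral becomes $I_\tau(\widetilde F_1(u_1,\cdot)-v,b_\tau)$, where

$$b_\tau(x,\xi)=\int\Big[\int e^{i\zeta\cdot w}b(u_1+w/\tau,x,\zeta,\xi)\,d\zeta\Big]e^{i\tau\xi\cdot(\widetilde F_1(u_1+w/\tau,x)-\widetilde F_1(u_1,x))}\,dw.$$

The bracket decays rapidly in $w$. The $(x,\xi)$-derivatives of the last exponential grow polynomially in $w$, uniformly in $\tau$. Any prescribed smoothness norm of $b_\tau$ is therefore at most $C\|b\|_{C^R}$ for large $R$, and the hypothesis applies.

**Part 3.** Let $U$ be a small closed ball about the origin containing the $x$-support of $b$. Let $x_1$ minimize $\|D\widetilde F\|$ on $U$, with minimum $\sigma$. Injectivity gives $\|D\widetilde F(x)-D\widetilde F(x_1)\|\ge3c|x-x_1|$ on $U$, for some $0<c\le1/3$ depending only on $B$. Since also $\|D\widetilde F(x)\|\ge\sigma$,

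$$\|D\widetilde F(x)\|\ge c(\sigma+|x-x_1|).\tag{B.1}$$

Decompose $b$ smoothly into a piece on a ball of radius comparable to $r_0=\max\{\sigma,\tau^{-1/2}\}$ about $x_1$ and pieces on dyadic shells of radius $r\ge r_0$. If $r_0=\tau^{-1/2}$, the ball contributes $O(\tau^{-(m-\ell)/2})$ by its volume.

On every other piece, including the ball when $r=r_0=\sigma$, set

$$F_r(y)=r^{-2}\big(\widetilde F(x_1+ry)-\widetilde F(x_1)\big).$$

By shrinking $U$ and the perturbation, we make $F_r$ as close as required, in any fixed smoothness norm, to $Ly+\frac12B(y,y)$ with $\|L\|\le1$. By (B.1), the rescaled supports lie where $\|L+B(y,\cdot)\|$ is bounded below. These pairs $(L,y)$ lie in a fixed compact set, and each corresponding germ is $s$-regular by hypothesis. A finite cover makes the estimate uniform.

The piece thus contributes at most

$$Cr^{m-\ell}(\tau r^2)^{-s}\|b\|_{C^R}.$$

Since $m-\ell>2s$, the sum over dyadic $r$ is at most $C\tau^{-s}\|b\|_{C^R}$. □

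## APPENDIX C. PROOFS OF THE GENERIC RESULTS

### APPENDIX C.1 Reduction to regular germs

Suppose $Q$ is $s'$-regular at every point of $\Lambda$, where $s'>s$. The Littlewood–Paley piece at frequency $\tau$ of the push-forward of $f\pi_{\rm init}$, evaluated at $q$, is a constant multiple of $I_\tau(Q-q,f\pi_{\rm init}\chi)$. Here $\chi(\xi)$ is a fixed annular cutoff. A finite partition of unity bounds this piece by $C\tau^{-s'}\|f\|_{C^R}$, uniformly in $q$. Hence

$$\|Tf\|_{C^s}\le C\|f\|_{C^R}.$$

Choose a smooth $\varphi$ with $\varphi(t)=1/t$ for $t\ge\delta$. The function $\varphi(\pi_{\rm pred})Tf$ equals $\mathbb E_{\Lambda|q}f$ on $\{\pi_{\rm pred}\ge\delta\}$ and has $C^s$ norm at most $C_\delta\|f\|_{C^R}$. Now (1) gives (2).

To prove part 1 of Theorem 1, it therefore suffices to show that a generic $Q$ is $s$-regular on $\Lambda$ for all $0<s<s_*$. By maximality of $j$ and $k$,

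$$d\le\tfrac12(M+1)(M+2),\qquad d\le k(m+k+2),\qquad k\le M/3+1.\tag{C.1}$$

In particular, $M\to\infty$ as $d\to\infty$. All implied constants in the counts below are absolute. Put

$$\kappa_0=\lceil M/3-M^{2/3}\rceil .$$

A generic map has corank at most $k$ on $\Lambda$. We treat coranks below $\kappa_0$ and coranks at least $\kappa_0$ separately.

### APPENDIX C.2 Counting conditions on cubic forms

We identify cubic forms with symmetric trilinear forms.

**Lemma 8.** *Let $Y\subset K$ be vector spaces and let $\mathcal H,\mathcal X$ be subspaces of $K^*$. Suppose $\dim(\mathcal H|_Y)=a$ and $\dim\mathcal X=w$. On the span of the products $\phi\psi\psi'$, with $\phi\in\mathcal H$ and $\psi,\psi'\in\mathcal X$, the condition $\Phi(Y,K,K)=0$ has codimension at least $aw^2/6$.*

*Proof.* Choose a basis of $K$ that begins with a basis of $Y$, and order monomials lexicographically. The condition says that $\Phi$ involves none of the first $\dim Y$ variables.

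Row reduction gives $a$ elements of $\mathcal H$ with distinct leading variables among these, and $w$ elements of $\mathcal X$ with distinct leading variables. Their $aw^2$ ordered products have at least $aw^2/6$ distinct leading monomials, each involving a forbidden variable. Select one product for each such monomial. No nontrivial combination of the selected products satisfies the condition. □

### APPENDIX C.3 Corank below $\kappa_0$

Let $(A,B,E)=(DQ,D^2Q,D^3Q)$ at a point of corank $p+1\le k$, and let $\xi\in\ker A^T$ be a unit vector. The kernel of the Hessian of $G_\xi$ and its cubic Taylor term are

$$\mathcal K=\{(x,\eta):Ax=0,\ \xi\cdot B(x,\cdot)+\eta^TA=0\},\qquad
\Phi=\tfrac12\eta\cdot B(x,x)+\tfrac16\xi\cdot E(x,x,x).\tag{C.2}$$

Let $h$ be the nullity of $\xi\cdot B$ on $\ker A$. The $x$-projection of $\mathcal K$ has dimension $h$, and $\mathcal K\cap\{x=0\}$ has dimension $p$. Thus $J:=\dim\mathcal K=p+h$.

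The corank imposes $(p+1)(m+p+1)$ conditions, the vector $\xi$ has $p$ parameters, and the nullity imposes $h(h+1)/2$ conditions. Such jets therefore have codimension at least $m+1+c_0$, where

$$c_0=p(m+p+1)+\frac{h(h+1)}2=\frac{J(J+1)}2+p(m-J)+\frac{p(3p+1)}2.\tag{C.3}$$

Consider a null flag with $\dim K=J'$ and $\dim Y=a$, and let $w$ be the dimension of the $x$-projection of $K$. The data $A$, $\xi$, and $\xi\cdot B$ determine $\mathcal K$. The other components of $B$ and all of $E$ remain free. For a fixed flag, Lemma 8 with $\mathcal H=K^*$ gives at least $aw^2/6$ further conditions. The flag has at most $J'(J-J')+aJ'$ parameters.

Discard the finitely many semialgebraic types whose codimension exceeds $n$. Every null flag of a generic map then satisfies

$$c_0\le d-1,\qquad \frac{aw^2}6\le d-1-c_0+J'(J-J')+aJ'.\tag{C.4}$$

In particular, $p\le k-1\le M/3$ and $h\le j\le M$. So far $d$ is arbitrary, and $\Theta(G_\xi)\le3J\le3(k-1+j)$. With part 1 of Lemma 5, this proves the positive assertion of Remark 2.

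Now let $d$ be large and suppose $J'+2a>M$. By (C.1) and (C.4), $aw^2=O(M^2)$.

*Case 1: $w\le M/3$.* Then $J'\le p+w\le2M/3$, so $a>M/6$ and $w=O(\sqrt M)$. Since $3J'\ge J'+2a>M$,

$$p\ge J'-w\ge M/3-O(\sqrt M).$$

The corank is therefore at least $\kappa_0$.

*Case 2: $w>M/3$.* Then $a=O(1)$ and $J\ge J'\ge M-O(1)$. If $m<J$, minimizing (C.3) over $p$ and using (C.1) gives

$$c_0\ge\frac{J^2}2-\frac{(J-m)^2}6,\qquad d\le\frac{Jm}3+\frac{J^2}9+O(J).$$

Hence $c_0-d\ge2J^2/9-m^2/6-O(J)\ge J^2/18-O(J)$, which contradicts (C.4).

If $m\ge J$, then $c_0\ge J(J+1)/2$, so $J\le j\le M$. It follows that $a\ge1$, $J-J'=O(1)$, and $d-1-c_0=O(M)$. In the second inequality of (C.4), the right side is $O(M)$ and the left side exceeds $M^2/54$. So Case 2 is impossible.

At every point of corank below $\kappa_0$, we conclude that $\Theta(G_\xi)\le M$ for all $\xi$. Part 1 of Lemma 5 gives $s$-regularity for $0<s<s_*$.

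### APPENDIX C.4 Corank at least $\kappa_0$

Suppose $\kappa_0\le\kappa\le k$. Since $(k-1)m\le d$, we have $m=O(M)$. Since $n<(k+1)(m+k+1)$ and $k-\kappa\le M^{2/3}+1$,

$$n-\kappa(m+\kappa)=O(M^{5/3}).\tag{C.5}$$

Put $N=m+\kappa$. Call a symmetric bilinear map $B:\mathbb R^N\times\mathbb R^N\to\mathbb R^\kappa$ *admissible* if:

- **(a)** The map $x\mapsto B(x,\cdot)$ is injective.
- **(b)** Every form $\xi\cdot B$ with $\xi\ne0$ has nullity at most $M/10$.
- **(c)** The cubic $\Phi=\eta\cdot B(x,x)$ satisfies $\Phi(Y,K,K)\ne0$ whenever $Y\subset K\subset\mathbb R^N\times\mathbb R^\kappa$, the $\eta$-projection of $Y$ has dimension at least $M/10$, and the $x$-projection of $K$ has dimension at least $M^{2/3}$.

Failure of (a) has codimension at least $(\kappa-1)N$. Failure of (b) has codimension at least $M^2/200-\kappa$. By Lemma 8, failure of (c) has codimension at least $M^{7/3}/60-O(M^2)$. Inadmissibility therefore has codimension at least $cM^2$, with $c>0$ absolute.

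For fixed $\Xi$ and $Z$, condition (A.1) imposes $nd-(d-\kappa)^2$ conditions on $DQ$. The pair $(\Xi,Z)$ has $(m+2\kappa)(d-\kappa)$ parameters, and the difference is $\kappa(m+\kappa)$. Jets with an inadmissible reduced Hessian of size $\kappa$ thus have codimension at least $\kappa(m+\kappa)+cM^2$. By (C.5), this exceeds $n$. For a generic map, all reduced Hessians with size in $[\kappa_0,k]$ are admissible.

Next, let $B$ be admissible and let $L:\mathbb R^N\to\mathbb R^\kappa$ have corank $\kappa'<\kappa_0$. We claim that $Lx+\frac12B(x,x)$ satisfies $\Theta(G_\xi)\le M$ for every unit $\xi\in\ker L^T$.

Suppose a null flag has $\dim K+2\dim Y>M$. By (C.2) and (b), $K\cap\{\eta=0\}$ has dimension at most $M/10$. Therefore

$$\dim K\le\kappa-1+M/10\le13M/30,\qquad\dim Y>17M/60,$$

and the $\eta$-projection of $Y$ has dimension greater than $M/10$. Also $\dim K>M/3$, while $K\cap\{x=0\}$ has dimension at most $\kappa'-1\le\kappa_0-2$. The $x$-projection of $K$ thus has dimension greater than $M^{2/3}$. This contradicts (c) and proves the claim.

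Finally, fix $0<s<s_*$. Consider a germ $\mathbb R^{m+\ell}\to\mathbb R^\ell$ of corank $\kappa\in[\kappa_0,k]$ whose reduced Hessians of size at least $\kappa_0$ are all admissible. We show by induction on $\kappa$ that it is $s$-regular.

The inverse function theorem and part 2 of Lemma 5 reduce the germ to $\frac12B(x,x)+O(|x|^3)$, where $B$ is its reduced Hessian of size $\kappa$. Every $L\ne0$ has corank $\kappa'<\kappa$. If $\kappa'<\kappa_0$, then $Lx+\frac12B(x,x)$ is $s$-regular by the claim and part 1 of Lemma 5. Otherwise the induction hypothesis applies, because its reduced Hessians are among those of the original germ.

Since $s<s_*\le(m-k)/2\le(m-\kappa)/2$, property (a) and part 3 of Lemma 5 complete the induction. This proves part 1 of Theorem 1. □

### APPENDIX C.5 Proof of Corollary 4

The family has $N+d-1$ variables, and criticality in $x$ imposes $N$ conditions. The count of APPENDIX C.3 therefore gives (C.4) for null flags of $F(u,\cdot)$, with $p=0$, $w=J'$, and $c_0=J(J+1)/2$.

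Repeat the two cases with $M=j$. Case 1 is impossible because $p=0$. Case 2 is impossible by the argument used there when $c_0\ge J(J+1)/2$. Hence $\Theta\le j$ at every critical point. Theorem 3, integration by parts at noncritical points, and compactness give the bound.

The asymptotic formula (3) holds for every $N\ge j$ on an open set of families, which proves sharpness. □

## APPENDIX D. PROOF OF THEOREM 6: KANTOROVICH STABILITY

**Genericity.** Use the function $a(\kappa)$ of APPENDIX A.1 with $\Psi=Q$. Fix $1\le\kappa\le m-2$, and put $a=m-2-\kappa$ and $N=m+\kappa$. For $\dim Y=a$, the equation $\Xi\cdot B(Y,Z)=0$ imposes $\kappa[a(N-a)+a(a+1)/2]$ conditions. The subspace $Y$ has $a(N-a)$ parameters. Jets with such a triple $(\Xi,Z,Y)$ therefore have codimension at least

$$\kappa(m+\kappa)+\frac{a(a+1)}2\ge m+1+\frac{(m-2)(m-3)}2>n.$$

For a generic map, then, $\kappa+a(\kappa)\le m-3$ at every point of $\Lambda$ and for every $\kappa$ between $1$ and the corank.

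At a density point of the set where the corank equals $\kappa\ge1$, the derivative of $DQ$ is tangent to the manifold of matrices of that corank. This forces $a(\kappa)=m+\kappa$, which is excluded. The critical set in $\Lambda$ is therefore null, and $Tf$ exists.

**A bound on level sets.** Write $\sigma_l=\sigma_l(DQ)$. Let $\mu_q$ be $m$-dimensional surface measure on the regular part of $\Lambda\cap Q^{-1}(q)$, divided by $\sigma_1\cdots\sigma_d$. For dyadic $t_1\le\dots\le t_d$, let $S$ be the part of this set where $t_l\le\sigma_l<2t_l$.

On a ball of radius $ct_1$ centered in $S$, the derivative $DQ$ varies by at most $t_1/2$. The level set there is a graph with bounded Lipschitz constant over a subset of the kernel at the center, so its area is $O(t_1^m)$. For $t_1\le1$, apply Lemma 7 to $Q-q$ with $\rho=t_1$ and $\varepsilon=1/2$, on a finite cover of $\Lambda$. Uniformly in $q$,

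$$\mu_q(S)\le C\,\mathcal N(S,t_1)\frac{t_1^m}{t_1\cdots t_d}\le Ct_1^{-1/2}\exp\Big(-\int_{t_1}^1\big[m-\kappa(r)-a(\kappa(r))\big]\frac{dr}r\Big)\le Ct_1^{5/2}.$$

The finitely many types with $t_1>1$ have bounded measure. For each $t_1$ there are $O((1+|\log t_1|)^d)$ types. Summing gives

$$\sup_q\int\sigma_1^{-2}\,d\mu_q<\infty.\tag{D.1}$$

**Integration by parts.** We use the standard device of Malliavin calculus [15]. For a unit $w\in\mathbb R^d$, the vector field $X=DQ^T(DQ\,DQ^T)^{-1}w$ satisfies

$$DQ\,X=w,\qquad|X|\le\sigma_1^{-1},\qquad|DX|\le C\sigma_1^{-2}.$$

Let $\chi$ be smooth, zero on $[0,1]$, and one on $[2,\infty)$. Put $\chi_\epsilon=\chi(\sigma_1/\epsilon)$, so that $|\nabla\chi_\epsilon|\le C/\sigma_1$. For bounded Lipschitz $f$ and $\psi\in C_c^\infty(\mathbb R^d)$,

$$\Big|\int(\partial_w\psi)(Q)f\pi_{\rm init}\chi_\epsilon\Big|=\Big|\int\psi(Q)\operatorname{div}(f\pi_{\rm init}\chi_\epsilon X)\Big|\le C\|f\|_{C^1}\int_\Lambda|\psi(Q)|\sigma_1^{-2}.$$

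By the coarea formula and (D.1), the right side is at most $C\|f\|_{C^1}\|\psi\|_{L^1}$. Letting $\epsilon\to0$ shows that the compactly supported function $Tf$ is Lipschitz, with $\|Tf\|_{C^1}\le C\|f\|_{C^1}$.

The argument of APPENDIX C.1 now gives (2) with $R=s=1$. Since $d_1$ and $W_1$ are equivalent on bounded sets, the theorem follows. □
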